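# Optimal Learning before Choice with an Arbitrary Outside Option

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker pays a flow cost to observe Brownian signals about independent alternatives with binary payoffs, one alternative at a time. She then takes one of them or an outside option. The alternatives differ only in her beliefs about them. For two alternatives, Ke and Villas-Boas (2019) solved this problem when the outside option is either sufficiently high or worthless. We solve it for every outside option and every positive cost, in terms of scalar ordinary differential equations. Throughout the remaining range there is a set of beliefs, of positive area, on which either alternative may be learned without loss. It lies between a region where the better alternative must be learned and a region where the worse one must be. We also prove that, with more alternatives, confining learning to the two currently best can be strictly suboptimal. At one explicit cost level, this happens with three alternatives and a suitable outside option, and also without an outside option if there are sufficiently many alternatives.

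Keywords: *Sequential Learning; Attention Allocation; Optimal Stopping; Outside Option; Top-Two Strategies*

JEL Classification: C61, D83

## 1. Introduction

Someone who compares uncertain options usually has a fallback, and the fallback is often mediocre. A firm testing two new suppliers, for example, can keep its present one. It would gladly switch to a good supplier, but it would rather stay than switch to a bad one. The firm must decide which supplier to test, when to turn to the other, and when to stop.

Ke and Villas-Boas (2019), henceforth KV, study this question with binary payoffs and Brownian signals.[^1] For two homogeneous alternatives they obtain two solutions. If the outside option exceeds a threshold, the decision maker learns the better alternative (their Theorems 1 and 2). If it is worth no more than a bad alternative, she learns the worse alternative whenever she learns and her two beliefs sum to less than one (their Theorem 3). The range between these cases, which is the situation of our firm, is treated there only numerically.

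Our main result gives the value function and the optimal learning decisions for two homogeneous alternatives and any outside option. Three features appear in the intermediate range.

First, the transition from learning the better alternative at low beliefs to learning the worse one takes place across a two-dimensional region of indifference. Second, where the regions for learning the worse and the better alternative meet directly, they meet on the line on which the beliefs sum to one, whatever the outside option. Third, there is a second critical value of the outside option. Below it, the outside option is irrelevant as soon as one belief is high enough. Above it, an optimal strategy ends with the outside option with positive probability from every belief at which learning has value.

We then use this solution to study more than two alternatives. In their computations with three alternatives and no outside option, KV found no case in which the third best is learned. It is natural to ask whether the top two always suffice. We prove that they do not. At an explicit cost level, there are an outside option and three initial beliefs at which every strategy confined to the current top two loses at least a fixed amount. The same is true without an outside option if the number of alternatives is large. We do not settle the case of exactly three alternatives and no outside option.

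The method builds on Mandelbaum et al. (1990), who control two Brownian motions one at a time and use smooth fit to divide the state space into horizontal, vertical and indifference sets. The differential equations for our adoption boundaries are those of KV. What is new is the determination of where each solution starts and ends, the piece that joins them, and the verification of the resulting function.

The closest recent work concerns the scanning problem, in which exactly one of several channels carries a signal. Ernst et al. (2020) show that following the leader need not be optimal there, and Doerks et al. (2026) solve a fixed-horizon version. Simchi et al. (2026) solve the three-channel problem with a time cost. Their solution has two intersecting stopping boundaries and an indifference region, as ours does for weak outside options. They also report simulations suggesting that, with nine channels, a channel outside the top two can be the best to observe. In scanning the channels are dependent and there is no outside option, so those results do not cover the present problem. For related choices between two alternatives under other signal structures, see Nikandrova and Pancs (2018) and Ke et al. (2016).

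Section 2 states the problem. Section 3 solves it for two alternatives, and Section 4 determines when the outside option is used. Section 5 considers more alternatives, and Section 6 concludes. Proofs are in the Appendix.

[^1]: Theorem numbers and descriptions of KV refer to their June 2017 version.

## 2. Optimal Learning Problem

A decision maker (DM) faces $n$ independent alternatives, each paying $\underline\pi$ or $\underline\pi+\Delta\pi$. The outside option pays $\pi_0<\underline\pi+\Delta\pi$. At flow cost $c>0$ she can observe one alternative at a time, through a Brownian signal with variance rate $\sigma^2$ whose drift is that alternative's payoff. Her *belief* $x_i\in(0,1)$ is the posterior probability that alternative $i$ has the high payoff. Put

$$
x_0=\frac{\pi_0-\underline\pi}{\Delta\pi}<1,\qquad k=\frac{2\sigma^2c}{(\Delta\pi)^3},\qquad \varphi(x)=k(2x-1)\ln\frac{x}{1-x}.
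$$

Then $\varphi''(x)=k/[x(1-x)]^2$ and $\varphi(1-x)=\varphi(x)$.

Normalize the two payoffs to $0$ and $1$, and choose the unit of time so that the flow cost is one. The filtering equation (KV, equation (7)) becomes

$$
dx_i(t)=\sqrt{2/\varphi''(x_i(t))}\;\mathbb 1_{\{I_t=i\}}\,dW(t), \tag{1}
$$

where $I_t$ is the alternative learned at time $t$ and $W$ is the innovation Brownian motion.

As in KV, solutions are understood in the weak sense. A *strategy* consists of a filtered probability space, a progressively measurable $I$, a solution of (1), and a stopping time $\tau$ with finite mean. The value function is

$$
V(\mathbf x)=\sup \mathrm E\,[\,g(\mathbf x(\tau))-\tau\,],\qquad g(\mathbf x)=\max\{x_0,x_1,\dots,x_n\}. \tag{2}
$$

By Itô's formula, learning alternative $i$ until its belief exits a compact subinterval of $(0,1)$ costs the expected increase of $\varphi(x_i)$. The following lemma provides upper bounds. Subscripts on $F$ denote partial derivatives, in the sense of distributions where necessary.

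**Lemma 1:** *Let $O\subset(0,1)^n$ be open, let $A_1,\dots,A_n$ be relatively closed in $O$, and let $F\ge g$ be bounded and continuous on $O$. Suppose that, for each $i$,*

*(a) $F_{ii}$ is bounded above near every point of $A_i$;*

*(b) $F_{ii}\le\varphi''(x_i)$ near every point of $A_i$ at which $x_i$ differs from all other beliefs.*

*Let $G\subset O$ be an open set on which $F$ is $C^2$. A strategy that stays in $O$, and has $\mathbf x(t)\in A_{I_t}$ for almost all $t<\tau$, earns at most*

$$
F(\mathbf x(0))-\mathrm E\,(F-g)(\mathbf x(\tau))-\mathrm E\int_0^\tau \mathbb 1_G(\mathbf x(t))\Big(1-\frac{F_{ii}}{\varphi''(x_i)}\Big)\Big|_{i=I_t}dt\;\le\;F(\mathbf x(0)). \tag{3}
$$

For lower bounds we use strategies that *follow the leader*, that is, always learn an alternative with the highest belief. Define

$$
B(x;X)=\varphi(x)-\varphi(X)-\varphi'(X)(x-X)\ge0,\qquad B_+(x;X)=B(x;X)\,\mathbb 1_{\{x<X\}} .
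$$

**Lemma 2:** *Let $j\in\{1,2\}$ and $\theta\in\{0,1\}$. Suppose that on $[v_1,v_0]\subset(0,1)$ we have $v<X(v)<1$ and*

$$
\varphi''(X)(X-v)X'=j\,[\theta+\varphi'(v)-\varphi'(X)]. \tag{4}
$$

*Start with $j$ beliefs at $v_0$ and one at $u_0\in[v_0,X(v_0)]$. The DM can follow the leader among these alternatives so that the $j$ lower beliefs remain tied at a nonincreasing level $v(t)$. Let $u(t)$ be the highest of the $j+1$ beliefs, and let $T$ be the first time at which $u=X(v)$ or $u=v=v_1$. Then $\mathrm ET<\infty$, and $f(u,v)=\theta u+B(u;X(v))$ satisfies*

$$
\mathrm E\,[f(u(T),v(T))-T]=f(u_0,v_0).
$$

*If $u_0<X(v_0)$, the process ends at $u=v=v_1$ with positive probability.*

Since $\varphi''(1-x)=\varphi''(x)$, the lemma also applies when some beliefs $x_i$ are replaced by $1-x_i$.

## 3. Optimal Learning Strategy

### Single Alternative

We recall the classical solution for $0<x_0<1$. The DM learns between thresholds $\underline x<\overline x$ given by

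$$
\varphi'(\overline x)-\varphi'(\underline x)=1,\qquad x_0=\underline x+B(\underline x;\overline x). \tag{5}
$$

The first equation makes $\overline x$ an increasing function of $\underline x$. The right side of the second then lies between $\underline x$ and $\overline x$, and has derivative $\varphi''(\overline x)(\overline x-\underline x)\,d\overline x/d\underline x>0$. Hence $x_0\mapsto\underline x$ is an increasing homeomorphism of $(0,1)$.

The value $U(x)$ equals $x_0$ for $x\le\underline x$, and $x+B_+(x;\overline x)$ otherwise. It is convex, continuously differentiable, and at least $\max\{x_0,x\}$.

### Two Alternatives: The Adoption Boundaries

For $0<v<X<1$, define

$$
P(v,X)=1+\varphi'(v)-\varphi'(X),\qquad m(v,X)=\frac{P(v,X)}{X-v},
$$

$$
R(v,X)=\frac{m(v,X)}{\sqrt{\varphi''(v)\varphi''(X)}},\qquad \overline m(v,X)=\frac{\varphi'(X)-\varphi'(v)}{X-v}.
$$

The function $\overline m$ extends smoothly to $X=v$. When the DM follows the leader, her adoption boundary satisfies KV's equation (27), which reads

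$$
\varphi''(X)\,X'=m(v,X). \tag{6}
$$

For $0<x_0<1$, let $X$ be the solution with $X(\underline x)=\overline x$, and set $X(v)=\overline x$ for $v\le\underline x$. Let $Y_0$ be the solution on $[1/2,1)$ with $\varphi'(Y_0(1/2))=1/2$.

KV's condition (30) for following the leader everywhere is that $R\le1$ along $X$. When it fails, the boundary $X$ has to be abandoned, and this happens strictly before $R$ reaches one. The place where it happens lies on a curve $\mathcal C=\mathcal C_1\cup\mathcal C_2$ that depends only on $k$:

$$
\begin{aligned}
\mathcal C_1&=\{(a,b):\ 0<b\le\tfrac12,\ \ a=1-Y_0(1-b)\},\\
\mathcal C_2&=\{(a,b):\ 0<a<\tfrac12\le b\le 1-a,\ \ m(a,b)=\overline m(b,1-a)\}.
\end{aligned} \tag{7}
$$

The proof of the next lemma shows that the two arcs join at a point with $b=1/2$, the *junction*, and that $\mathcal C_2$ ends at a point with $a+b=1$, the *tip*.

**Lemma 3:** *(a) A solution of (6) starting at a point with $P\ge0$ exists for all larger $v<1$, where it has $v<X<1$ and $P>0$. If it starts with $R\le1$ and $v+X\ge1$, then $R<1$ thereafter.*

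*(b) There are unique values $x_0^\dagger$ and $x_0^*$ of the outside option for which $X$ passes through the junction and the tip, respectively. They satisfy $0<x_0^\dagger<x_0^*<1/2$.*

*(c) For $0<x_0\le x_0^*$, the graph of $X$ over $[\underline x,1)$ meets $\mathcal C$ at exactly one point $(a,b)$. This point is continuous in $x_0$, it has $a>\underline x$, and $b\le1/2$ if and only if $x_0\le x_0^\dagger$. If $x_0<x_0^*$, then $a+b<1$ and $R<1$ along $X$ on $[\underline x,a]$.*

*(d) We have $R\le1$ along $X$ on $[\underline x,1)$ if and only if $x_0\ge x_0^*$. In that case equality holds at no more than one point.*

By part (d), $x_0^*$ is the threshold of KV.

Suppose that $0<x_0<x_0^*$, and put

$$
q=\min\{\tfrac12,\,1-b\}>a.
$$

If $b\le1/2$, let $Y=Y_0$. If $b>1/2$, let $Y$ solve (6) on $[q,1)$ with $Y(q)=1-a$. Finally, let $H$ solve

$$
\varphi''(H)\,H'=-\overline m(v,H),\qquad H(1-q)=Y(q). \tag{8}
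$$

It starts above the diagonal and decreases, so it reaches a point $h$ with $H(h)=h$. Set $H=h$ on $[h,1)$.

Two conventions cover the extreme cases. For $x_0\le0$, take $a=b=0$, with $q$, $Y$ and $H$ as above. For $x_0\ge x_0^*$, take $a=1$ and use only the first row of the table below.

### Two Alternatives with Any Outside Option

Write $u=\max\{x_1,x_2\}$ and $v=\min\{x_1,x_2\}$.

**Theorem 1:** *Consider problem (2) with two homogeneous alternatives, any $k>0$, and any $x_0<1$.*

*(a) If $x_0>0$ and $u\le\underline x$, then $V=x_0$. Otherwise $V=u+S(u,v)$, where $S$ is given by the following table.*

| Region | Beliefs | $S(u,v)$ | Alternative learned |
|---|---|---|---|
| $\Omega_1$ | $v\le a$ | $B_+(u;X(v))$ | better |
| $\Omega_2$ | $a\le v\le q,\ u\le b$ | $B(u;b)+B(v;a)+m(a,b)(b-u)(v-a)$ | either |
| $\Omega_3$ | $a\le v,\ b\le u\le\frac12$ | $B_+(1-v;Y(1-u))$ | worse |
| $\Omega_4$ | $a\le v\le q,\ u\ge1-q$ | $B_+\big(\max\{u,1-v\};H(\min\{u,1-v\})\big)$ | worse if $u+v<1$, better if $u+v>1$ |
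| $\Omega_5$ | $v\ge q$ | $B_+(u;Y(v))$ | better |

*(b) An optimal strategy exists. Every optimal strategy stops only where $V=g$. At almost every time at which $V>g$ and the beliefs are in the interior of a region, it obeys the last column of the table.*

*(c) If $0<x_0<x_0^*$, then $\Omega_2$ has nonempty interior. Any allocation of learning until the beliefs leave that interior can be continued to an optimal strategy.*

For $x_0\ge x_0^*$ and for $x_0\le0$, the theorem returns the two solutions of KV. The range $0<x_0<x_0^*$ is new, and it divides into two cases.

If $0<x_0\le x_0^\dagger$, the indifference region is the square $[a,b]^2$ in the $(x_1,x_2)$ plane. Below the square the DM behaves as she would with a high outside option. Above it she behaves exactly as she would with none.

If $x_0^\dagger<x_0<x_0^*$, the region $\Omega_3$ disappears. The indifference region is then the L-shaped set $[a,b]^2\setminus(1-b,b]^2$, and the outside option affects every boundary. As $x_0$ rises to $x_0^*$, the width $1-a-b$ of the two arms falls to zero.

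In both cases $V-\varphi(x_1)-\varphi(x_2)$ is affine in each belief on the indifference region. Information about either alternative is therefore worth exactly what it costs.

## 4. Likelihood of Taking the Outside Option

The threshold $x_0^\dagger$ has a behavioral meaning.

**Corollary 1:** *Consider two homogeneous alternatives and the optimal strategy constructed in the proof of Theorem 1.*

*(a) Suppose that $0<x_0\le x_0^\dagger$ and $u\ge b$. Then $V$ equals the value without an outside option, and the DM never takes the outside option.*

*(b) Suppose that $x_0>x_0^\dagger$. Then the DM takes the outside option with positive probability from every pair of beliefs with $V>g$.*

The difference arises when bad news brings both beliefs down to $q$. The DM then holds one alternative at $q$ and learns the other. In case (a), enough further bad news leads her to adopt the one she held. In case (b), she goes back to examine it, and may end up rejecting both.

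## 5. Extension: More Than Two Alternatives

Call a strategy a *top-two strategy* if, at almost every time before stopping, at most one alternative has a strictly higher belief than the one being learned. The identities of the top two may change, so such a strategy can eventually learn every alternative.

**Theorem 2:** *Consider homogeneous alternatives with $1/k=12\ln2+6111/64\approx103.8$.*

*(a) For $n=3$, there are an outside option $x_0\in(0,1)$ and beliefs $x_1>x_2>x_3$ at which the supremum of the payoffs of top-two strategies is strictly less than $V$.*

*(b) For $x_0\le0$ and every sufficiently large $n$, there are beliefs at which the same strict inequality holds.*

At these beliefs, any strategy close enough to optimal spends positive expected time on an alternative that is strictly behind two others.

The proof depends on the new range of Theorem 1. In the example, a third alternative with belief $z$ acts on a top-two DM exactly like an outside option $p(z)$. As $p(z)$ approaches $x_0^*$ from below, the corner $(u,v)=(b,a)$ of the stopping region becomes very sensitive to $z$. Near that corner, information about either leader only just pays for itself, whereas information about the third alternative is worth strictly more than its cost.

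## 6. Conclusion

With two homogeneous alternatives, the learning problem is now solved for every outside option. The intermediate range has a region of indifference that neither extreme case displays, and it contains a second threshold that governs whether the outside option is used. The solution also shows that learning cannot in general be confined to the two best alternatives. Open questions include the optimal strategy where that restriction binds, and whether it can bind with three alternatives and no outside option.

## APPENDIX

### Proof of Lemma 1: Upper Bound

Let $\tau'$ be the minimum of $\tau$, a constant, and the exit time from a compact subset of $O$. Let $F^\varepsilon$ be a mollification of $F$. The beliefs have zero cross-variation, so Itô's formula gives

$$
\mathrm EF^\varepsilon(\mathbf x(\tau'))-F^\varepsilon(\mathbf x(0))=\mathrm E\int_0^{\tau'}\frac{F^\varepsilon_{ii}}{\varphi''(x_i)}\Big|_{i=I_t}dt .
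$$

By (a) and compactness, the integrand is bounded above uniformly in small $\varepsilon$.

By the occupation time formula for $x_i-x_j$, the set of times with $I_t=i$ and $x_i=x_j$ is null for each $j\ne i$. By (b), the upper limit of the integrand as $\varepsilon\downarrow0$ is therefore at most one at almost all times. On $G$ the integrand converges to $F_{ii}/\varphi''(x_i)$.

Apply the reverse Fatou lemma. Then let $\tau'\uparrow\tau$, using bounded and monotone convergence. This gives (3). ∎

### Proof of Lemma 2: Following the Leader

Related constructions appear in Ernst et al. (2020) and Doerks et al. (2026). Let $\rho=u_0-v_0+\beta+\Lambda$ be a Brownian motion reflected at zero, with driving Brownian motion $\beta$ and regulator $\Lambda$. Give its initial stretch the label of the initial leader. Give its later excursions independent labels, uniform on the $j+1$ alternatives.

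The result is Walsh's Brownian motion. In its filtration $\beta$ is a Brownian motion, and, with $I$ the current label,

$$
d\big(\rho\,\mathbb 1_{\{I=i\}}\big)=\mathbb 1_{\{I=i\}}d\beta+d\Lambda/(j+1)
$$

(Barlow et al. 1989). Put $v=v_0-\Lambda/(j+1)$, $u=v+\rho$, and $x_i=v+\rho\,\mathbb 1_{\{I=i\}}$. Then $dx_i=\mathbb 1_{\{I=i\}}d\beta$. Measuring time by $dt=\frac12\varphi''(u)\,d\langle\beta\rangle$ gives (1).

Until $T$ the beliefs stay in a compact subinterval of $(0,1)$, and $T$ occurs before $\rho$ reaches one. Hence $\mathrm ET<\infty$. By Itô's formula,

$$
df=f_u\,d\beta+dt+(jf_u-f_v)\,d\Lambda/(j+1).
$$

The process $\Lambda$ grows only when $u=v$, and there $jf_u=f_v$ by (4). Optional stopping gives the stated identity.

Finally, suppose that $u_0<X(v_0)$. On a long finite interval, $\beta$ stays uniformly close to a line of slope $-1$ with positive probability. On that event $v$ reaches $v_1$ with $u=v$ before $u$ reaches $X(v)$. ∎

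### Proof of Lemma 3: The Curve $\mathcal C$

Let $\ell$ and $L$ be the log-odds of $v$ and $X$. Put $\mu=(L+\ell)/2$, $\delta=(L-\ell)/2$ and $K=1/k$. From $\varphi'(v)=2k(\ell+\sinh\ell)$ we obtain

$$
\varphi'(X)-\varphi'(v)=4k(\delta+\sinh\delta\cosh\mu),\qquad \varphi'(X)+\varphi'(v)=4k(\mu+\sinh\mu\cosh\delta).
$$

With $N=\cosh\mu+\cosh\delta$, we also have

$$
X-v=\frac{\sinh\delta}{N},\qquad X+v-1=\frac{\sinh\mu}{N},\qquad \sqrt{\varphi''(v)\varphi''(X)}=4kN^2 .
$$

Consequently,

$$
R=\frac{K/4-\delta-\sinh\delta\cosh\mu}{N\sinh\delta}, \tag{i}
$$

$$
\frac{\overline m(v,X)}{\sqrt{\varphi''(v)\varphi''(X)}}=\frac{\cosh\mu+\delta/\sinh\delta}{N}<1. \tag{ii}
$$

The reflection $(v,X)\mapsto(1-X,1-v)$ changes the sign of $\mu$ and preserves $\delta$, $P$, $m$ and $R$. Equation (6) becomes $dL/d\ell=R$. While $P\ge0$, the variable $\mu$ increases along a solution, and $d\delta/d\mu=(R-1)/(R+1)$.

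*Part (a).* At $P=0$ we have $X'=0$ and $dP/dv=\varphi''(v)>0$. So $P$ is positive after the start, which keeps $X$ away from one on compact intervals of $v$. Since $R\to\infty$ locally uniformly as $\delta\downarrow0$, the solution cannot reach the diagonal. It therefore exists for all larger $v<1$.

By (i), $R\le1$ if and only if $\delta\ge\gamma(\mu)$, where

$$
K/4=\gamma+\sinh\gamma\,(\cosh\gamma+2\cosh\mu).
$$

The function $\gamma$ is smooth, and $-\gamma'(\mu)$ has the sign of $\mu$. Put $e=\delta-\gamma(\mu)$ along a solution. Since $(R-1)/(R+1)$ is smooth and vanishes when $e=0$, we have $e'+\lambda e=-\gamma'(\mu)$ for a continuous function $\lambda$. Thus

$$
e\exp\Big(\int\lambda\,d\mu\Big)\ \text{ is strictly decreasing for }\mu\le0\text{ and strictly increasing for }\mu\ge0. \tag{iii}
$$

This completes the proof of (a).

*The shape of $\mathcal C$.* At the start of $Y_0$ we have $m=\overline m$ and $\mu>0$. By (ii) and (a), $0<R<1$ along $Y_0$. By reflection, $\mathcal C_1$ is the graph of a strictly increasing function $\delta=\eta(\mu)$ on some interval $(-\infty,\mu_0]$ with $\mu_0<0$, and $0<R<1$ on it.

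The equation of $\mathcal C_2$ can be written in either of the forms

$$
R=\frac{\cosh\delta+\mu/\sinh\mu}{\cosh\delta+\cosh\mu},\qquad
\frac K4=\delta+\sinh\delta\Big(\cosh\delta+\cosh\mu+\frac{\mu}{\sinh\mu}\Big). \tag{iv}
$$

The even function $\cosh\mu+\mu/\sinh\mu$ has positive derivative for $\mu>0$. Indeed, $\sinh^3\mu>\mu\cosh\mu-\sinh\mu$, as one sees by differentiating. So (iv) defines $\delta$ as a smooth function of $\mu$, with positive derivative for $\mu<0$.

At $b=1/2$ the equation reduces to $\varphi'(a)=-1/2$, which is the endpoint of $\mathcal C_1$. The constraints in (7) therefore select $\mu\in[\mu_0,0]$.

Thus $\mathcal C$ is the graph of a continuous, strictly increasing function $\eta$ on $(-\infty,0]$. On it $0<R<1$, except that $R=1$ at the tip $\mu=0$. Say that a point is *above* $\mathcal C$ if $\mu\le0$ and $\delta>\eta(\mu)$. At such points $R<1$.

*Parts (b) and (c).* Follow (6) backward from a point with $P\ge0$ on or above $\mathcal C$. By (iii), $R<1$ at all earlier points, as long as $P\ge0$. Hence $\delta$ increases as we go backward, and the solution stays above $\mathcal C$.

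For $\delta_1>0$ the set $\{P\ge0,\ \delta\ge\delta_1\}$ is compact, so the backward solution reaches $P=0$. It does so transversally. By (5), the point reached determines an outside option, and this outside option is a continuous function of the initial point.

The same argument shows that a solution starting on $P=0$ meets $\mathcal C$ at most once. So the function just defined is injective on $\mathcal C$. It tends to zero as $\mu\to-\infty$, because $\underline x<a\to0$. It is therefore an increasing homeomorphism from $\mathcal C$, ordered by $\mu$, onto an interval $(0,x_0^*]$.

The solution through the tip starts at $\mu<0$. The thresholds (5) increase with $x_0$, and they have $\mu=0$ when $x_0=1/2$. Hence $x_0^*<1/2$. This proves (b) and (c).

*Part (d).* Let $x_0\ge x_0^*$. If the solution starts at $\mu\ge0$, apply (a). Otherwise it starts above $\mathcal C$, because $P$ decreases in $\delta$ and is positive on $\mathcal C$. It stays above $\mathcal C$ while $\mu<0$, and (a) applies from $\mu=0$ on.

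If $x_0<x_0^*$, then $\delta$ is decreasing at the meeting point, so the solution passes below $\mathcal C$ and stays below. At $\mu=0$ it has $\delta<\eta(0)=\gamma(0)$, and hence $R>1$. ∎

### Proof of Theorem 1: Two Alternatives

Let $F$ be the proposed value function. We treat $0<x_0<x_0^*$. In the two extreme cases one omits the absent regions.

By reflection and Lemma 3(a), $0<R<1$ along $Y$. The definitions of $Y_0$ and $\mathcal C_2$ give

$$
m(q,Y(q))=\overline m(1-q,Y(q))=:M_q, \tag{v}
$$

and $M_q=m(a,b)$ when $b\ge1/2$.

*Step 1: One piece.* Let $Z$ solve (4) with $j=1$, and put $M(r)=\varphi''(Z(r))Z'(r)$. Thus $(\theta,M)=(1,m)$ for $X$ and $Y$, and $(\theta,M)=(0,-\overline m)$ for $H$. For $s\ge r$, the function $w(s,r)=B_+(s;Z(r))$ has

$$
w_s=-\big(\varphi'(Z)-\varphi'(s)\big)^+,\qquad w_r=M\,(Z-s)^+,\qquad \theta+w_s(r,r)=w_r(r,r). \tag{vi}
$$

For $s<Z(r)$, we have $w_{ss}=\varphi''(s)$, and $w_{rr}=M'(Z-s)+M^2/\varphi''(Z)$ is affine in $s$. Differentiating the last identity in (vi) along the diagonal gives $w_{rr}(r,r)=\varphi''(r)$. Interpolating between $s=r$ and $s=Z$, we obtain

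$$
1-\frac{w_{rr}}{\varphi''(r)}=\Big(1-\frac{M^2}{\varphi''(r)\varphi''(Z)}\Big)\frac{s-r}{Z-r}. \tag{vii}
$$

By Lemma 3 and (ii), the first factor on the right is positive on every piece used in the table. The only exception is a single value of $r$ when $x_0=x_0^*$, where it is zero.

*Step 2: $F$ is continuously differentiable.* By (vi), each piece meets its stopping region with matching gradient.

On the diagonal $u=v$, smoothness requires $1+S_u=S_v$. In $\Omega_1$, $\Omega_3$ and $\Omega_5$ this is (vi) with $\theta=1$. In $\Omega_2$ it reads $1+\varphi'(a)-\varphi'(b)=m(a,b)(b-a)$, which is the definition of $m$. On $u+v=1$ in $\Omega_4$, smoothness is (vi) with $\theta=0$. On $u=\underline x$ it follows from (5), and on $v=\underline x$ from $X'(\underline x)=0$.

It remains to compare values and normal derivatives on the common edges of the regions. We use $B(1-x;1-X)=B(x;X)$ throughout.

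1. *The edge $v=a$.* For $u\le b$, both sides give $S=B(u;b)$ and $S_v=m(a,b)(b-u)$. For $u\ge b$, the value and gradient of $S$ vanish on both sides. This is because $H\le Y(q)\le1-a$, and $Y(1-u)\le1-a$ in $\Omega_3$.

2. *The edge $u=b<1/2$.* Since $Y(1-b)=1-a$, both $\Omega_2$ and $\Omega_3$ give $S=B(v;a)$ and $S_u=-m(a,b)(v-a)$.

3. *The edge $u=1-q$, $a\le v\le q$.* The formula for $\Omega_4$ gives $S=B_+(1-v;Y(q))$ and $S_u=-M_q\,(Y(q)-1+v)^+$. By (v), so does the formula for $\Omega_3$ if $b<1/2$, and that for $\Omega_2$ if $b\ge1/2$.

4. *The edge $v=q$, $u\ge1-q$.* By (v), both $\Omega_4$ and $\Omega_5$ give $S=B_+(u;Y(q))$ and $S_v=M_q\,(Y(q)-u)^+$.

5. *The edge $v=q$, $q\le u\le b$, when $b>1/2$.* Here (v) says that
$$\varphi'(q)-\varphi'(a)=\varphi'(1-a)-\varphi'(b)=M_q(q-a).$$
The formula for $\Omega_2$ differs from $B(u;1-a)$ by an affine function of $u$. Its value and slope vanish at $u=b$, so the two agree. The formula for $\Omega_2$ also gives $S_v=\varphi'(q)-\varphi'(a)+M_q(b-u)=M_q(1-a-u)$, as does that for $\Omega_5$.

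The pieces have locally bounded second derivatives, so the gradient of $F$ is locally Lipschitz.

*Step 3: Inequalities.* In $\Omega_2$ we have $F_{ii}=\varphi''(x_i)$ for both $i$. In the interior of a stopping region, $F_{ii}=0$. Where $v<\underline x$, we have $F=U(u)$. Together with Step 1, this gives $F_{ii}\le\varphi''(x_i)$ almost everywhere. By Step 2 the inequality holds in the sense of distributions.

Every term in the table is nonnegative, so $F\ge u$. By (vi) and the formula for $\Omega_2$, $F$ is nondecreasing in $v$. Hence $F\ge U(u)\ge x_0$, and so $F\ge g$.

*Step 4: A strategy that earns $F$.* Stop when $F=g$. Otherwise use the following phases, each of which preserves the expectation of $F(\mathbf x(t))-t$.

- *From $\Omega_1$.* If $v\le\underline x$, use the single-alternative rule. Otherwise apply Lemma 2 to $X$, with $v_1=\underline x$. The phase ends with adoption or with the outside option.

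- *From $\Omega_5$.* Apply Lemma 2 to $Y$. The phase ends with adoption or at $(q,q)$.

- *From $\Omega_4$.* Label the alternatives so that $x_1=u$, and apply Lemma 2 to $H$ and the pair $(x_1,1-x_2)$, with $\theta=0$. Here $F=x_1+f$, and $x_1$ is a martingale. The phase ends with adoption or at $(1-q,q)$.

- *From $\Omega_3$.* Apply Lemma 2 to $Y$ and the pair $(1-x_1,1-x_2)$. Here $F=x_1+x_2-1+f$. The phase ends with adoption or at $(1/2,1/2)=(q,q)$.

- *From a point with $x_2=q$ and $x_1\in[1-Y(q),Y(q)]$.* On this interval $F-\varphi(x_1)$ is piecewise affine and continuously differentiable, hence affine. Learn alternative 1 until it reaches an endpoint. The right endpoint is an adoption point. The left endpoint is an adoption point if $b\le1/2$, and lies in $\Omega_1$ if $b>1/2$.

- *From $\Omega_2$.* Label the alternatives so that $x_2=v$, and learn alternative 2 until it reaches $a$ or $\min\{b,q\}$. Again $F-\varphi(x_2)$ is affine along the way. The phase ends in $\Omega_1$, in $\Omega_3$, or on the segment of the preceding item.

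Where phases overlap, give priority to $\Omega_1$, then to the segment, and use $\Omega_2$ last. At most four phases occur, each of finite expected duration. The strategy therefore earns $F$. In particular $F\le1$, so $F$ is bounded.

*Step 5: Conclusion.* Apply Lemma 1 with $O=A_1=A_2=(0,1)^2$. It gives $V\le F$, so $V=F$ and the strategy of Step 4 is optimal.

For any optimal strategy, both losses in (3) vanish. By (vii), and by $F=U(u)$ for $v<\underline x$, departing from the last column of the table has a positive loss rate in the interior of a region where $V>g$. The only possible exceptions are the level $v=\underline x$ and the exceptional level in Step 1. The time spent learning the worse alternative while its belief is at a fixed level is null. This proves (b).

Since $a<\min\{b,q\}$, the interior of $\Omega_2$ is nonempty. There $F(\mathbf x(t))-t$ is a martingale under every allocation, and the exit time has finite mean because $F$ is bounded. Continuing as in Step 4 proves (c). ∎

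### Proof of Corollary 1

(a) Here $q=1/2$ and $Y=Y_0$, so the formulas for $\Omega_3$, $\Omega_4$ and $\Omega_5$ are those for $x_0\le0$. For $u\ge b$ and $v\le a$, both problems have $S=0$, by the inequalities in item 1 of Step 2. From $u\ge b$, the phases of Step 4 end only with adoption.

(b) From any point of $\Omega_1$ with $V>g$, the outside option is reached with positive probability, by Lemma 2 or the single-alternative rule. This settles the case $x_0\ge x_0^*$.

Otherwise $b>1/2$. From the remaining points with $V>g$, the strategy reaches the segment $x_2=q$, and then its left endpoint $(a,q)$, with positive probability. That point lies in $\Omega_1$, and it has $V>g$ because $\underline x<a<q<b$. ∎

### Proof of Theorem 2: Learning beyond the Top Two

Here $103.80<K<103.81$. At $\delta=\ln8$ we have $\sinh\delta=63/16$ and $\kappa:=\cosh\delta=65/16$. By (iv), the tip is $(1/9,8/9)$, and there $P/k=5103/64<79.74$. Let $X^*$ be the solution of (6) through the tip, and let $z^*=1/25$. All numerical estimates on the differential equations are collected in the following lemma.

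**Lemma A1:** *(a) $X^*$ extends backward to $z^*$ with $P>0$, and*

$$
J^*:=\frac{z^*(1-z^*)\,P(z^*,X^*(z^*))}{(8/81)\,P(1/9,8/9)}\exp\Big(-\int_{z^*}^{1/9}\frac{2\,dv}{X^*(v)-v}\Big)>0.248 .
$$

*(b) Let $\widetilde X$ solve $\varphi''(\widetilde X)\widetilde X'=2m(v,\widetilde X)$ with $\widetilde X(z^*)=X^*(z^*)$. Followed backward from $z^*$, it reaches $P=0$, and it stays above $\mathcal C$ up to and including that point.*

*Proof.* Write $d=L-\ell=2\delta$. Then

$$
\frac Pk=K-2d-2(\sinh L-\sinh\ell),\qquad R=\frac{P/k}{2\sinh d+2(\sinh L-\sinh\ell)}. \tag{viii}
$$

(a) The range of $\ell$ is $[-\ln24,-\ln8]$. Going backward from the tip, $L\le\ln8$ as long as $P\ge0$. Hence

$$
P/k\ge K-2\ln192-\tfrac{63}{8}-\tfrac{575}{24}>61.45,
$$

and $P$ does not vanish in this range.

By the proof of Lemma 3, $d\ge\ln64$ there. This means that $X^*-v\ge63v(1-v)/(1+63v)$. The integral in $J^*$ is therefore at most $\frac2{63}\ln3+2\ln\frac{1-z^*}{8/9}$, and

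$$
J^*>\frac{61.45}{79.74}\;3^{-65/63}>0.248 .
$$

(b) We first bound the starting point. Put $\ell=-\ln8-s$, with $0\le s\le\ln3$. At fixed $\ell$, $R$ decreases in $d$ while $P\ge0$. Evaluating (i) at $d=\ln64$, where $\mu=-s$, shows that along $X^*$,

$$
1-R\ge\frac{2(\cosh s-1)}{\kappa+\cosh s}\ge\frac{2(\cosh s-1)}{\kappa+5/3}.
$$

The derivative of $d$ with respect to $s$ is $1-R$. At $z^*$ we therefore have

$$
d\ge\ln64+\frac{2(4/3-\ln3)}{\kappa+5/3}>4.24 .
$$

So $\widetilde X$ starts in the set

$$
D=\{\ell\le-\ln24,\ \ d\ge3.88,\ \ 2d-\ell\ge11.64\}.
$$

Next we show that it stays in $D$. As $\ell$ decreases at unit rate along $\widetilde X$, the quantity $d$ changes at rate $1-2R$, and $2d-\ell$ changes at rate $3-4R$. It suffices to check that these rates are positive on the corresponding edges of $D$.

On the edge $d=3.88$ we have $\ell\le-3.88$. At its endpoint $L=0$ and $2\sinh3.88>48.4$, so

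$$
R<\frac{103.81-7.76-48.4}{96.8}<\frac12 .
$$

By (i), this bound persists as $|\mu|$ increases with $\delta$ fixed.

On the edge $2d-\ell=11.64$ we have $-3.88\le\ell\le-\ln24$ and $L=\frac32(\ell+3.88)\ge0$. By (viii), $R<3/4$ is equivalent to

$$
\psi(\ell):=2d+\tfrac32\sinh d+\tfrac72(\sinh L-\sinh\ell)>K .
$$

The function $\psi$ is convex, because $d$, $L$ and $-\ell$ are nonnegative and affine in $\ell$. At $\ell=-\ln24$ we have $68.78<e^d<68.79$ and $e^L=e^d/24$. Substitution gives $\psi>106$ and

$$
\psi'=1+\tfrac34\cosh d+\tfrac{21}4\cosh L-\tfrac72\cosh\ell<-6 .
$$

Hence $\psi>106>K$ on the whole edge.

Thus $\widetilde X$ stays in $D$. It reaches $P=0$ by compactness, as in Lemma 3. Until then $L\le\ln8$, so $\mu<0$.

It remains to show that points of $D$ with $\mu<0$ are above $\mathcal C$. At the junction $d=2\eta(\mu_0)=2|\mu_0|$ solves $2d+2\sinh d=K/2$, so $\eta(\mu_0)=|\mu_0|<1.94$. For $\mu\le\mu_0$, it follows that $\delta\ge1.94>\eta(\mu)$.

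For $\mu_0<\mu<0$ we have $\delta>|\mu|$. Hence $L>0$ and $\mu/\sinh\mu\ge\delta/\sinh\delta$. Four times the right side of the second equation in (iv) is then at least

$$
4d+e^d+e^{-\ell}-e^{-d}-e^{\ell}\ \ge\ 15.52+3\big(e^{11.64}/4\big)^{1/3}-0.07\ >\ 106\ >\ K .
$$

Here we applied the arithmetic-geometric mean inequality to $e^d/2$, $e^d/2$ and $e^{-\ell}$. Therefore $\delta>\eta(\mu)$. ∎

*Step 1: An effective outside option.* Let $(\underline x,\overline x)$ be the point at which $\widetilde X$ reaches $P=0$. Let $x_0\in(0,1)$ be the corresponding outside option in (5).

For $\underline x\le z\le z^*$, let $X(\cdot,z)$ be the solution of (6) with $X(z,z)=\widetilde X(z)$. By Lemma A1(b) and the proof of Lemma 3, it is the boundary for some outside option $p(z)$. The function $p$ is continuous, with $p(\underline x)=x_0$ and $p(z^*)=x_0^*$. For $z<\underline x$, put $p(z)=x_0$ and $X(\cdot,z)=X(\cdot,\underline x)$.

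Differentiating $X(z,z)=\widetilde X(z)$ gives

$$
X_z(z,z)=X_v(z,z). \tag{ix}
$$

Put $Q(v,z)=v+B(v;X(v,z))$. Then $Q_v=2P$ and $Q_z=\varphi''(X)(X-v)X_z$, so $Q_{zv}=-2Q_z/(X-v)$. By (ix), $Q_z(z,z)=P(z,\widetilde X(z))$. Hence

$$
\varphi''(X)(X-v)X_z=P(z,\widetilde X(z))\exp\Big(-\int_z^v\frac{2\,dr}{X(r,z)-r}\Big). \tag{x}
$$

In particular, $X_z=0$ at $z=\underline x$, and $X_z>0$ for $z>\underline x$.

Boundaries are ordered in the same way as their outside options. Indeed, solutions of (6) do not cross, and each lies below the curve $P=0$ after it starts. Thus $p(z)<x_0^*$ for $z<z^*$. Write $(a(z),b(z))$ for the point of Lemma 3(c) that belongs to $p(z)$. By Lemma A1(b), $a(z)>z$.

For $n\ge3$, let $u\ge v\ge z$ be the three highest beliefs. Let $O$ be the open set on which $z<z^*$ and the fourth highest belief, if there is one, is below $\underline x$. On $O$ define

$$
F(\mathbf x)=V^{(2)}(u,v;p(z)),
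$$

where $V^{(2)}(\cdot\,;p)$ is the value in Theorem 1 with outside option $p$. This function is bounded and continuous, and $F\ge\max\{u,x_0\}$. It is unchanged when every belief below $\underline x$ is raised to $\underline x$. Locally it therefore depends on at most three fixed coordinates.

*Step 2: Top-two strategies earn at most $F$.* We first show that they stay in $O$. Let $r\in\{3,4\}$ with $r\le n$, and let $\lambda$ be the initial value of the $r$th highest belief. Consider the process

$$
\sum_{|A|=r}\ \prod_{i\in A}(x_i(t)-\lambda)^+ ,
$$

where the sum is over sets of $r$ alternatives.

By Tanaka's formula, its finite-variation part can grow only through the local time of some $x_i$ at $\lambda$, at times when at least two other beliefs exceed $\lambda$. Near any such time a top-two strategy leaves $x_i$ constant, so that local time does not grow. The process is thus a nonnegative local martingale starting at zero, and it vanishes. Hence the $r$th highest belief never exceeds $\lambda$.

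Now apply Lemma 1 with $A_i=\{\mathbf x\in O:x_i\ge v\}$. Near a point of $A_i$ with $v>z$, the proof of Theorem 1 gives $F_{ii}\le\varphi''(x_i)$.

Near a point with $v=z$, we have $v<a(z)$. There $F=u+B_+(u;X(v,z))$, or $F=x_0$ if $u\le\underline x$. The gradients match across $u=v$ by (6), across $v=z$ by (ix), and across the level $\underline x$ by (5), (6) and (x). So $F$ has locally bounded second derivatives. If $x_i\ge v$ is untied at such a point, then $i$ is the strict leader, and again $F_{ii}\le\varphi''(x_i)$ nearby.

Lemma 1 shows that top-two strategies earn at most $F$. This holds with the outside option $x_0$, and also with any lower one.

*Step 3: For $n=3$, the payoff $F$ is attainable.* If $z\le\underline x$, ignore the third alternative. Otherwise, apply to the top two the strategy of Theorem 1 for the outside option $p(z)$, and interrupt it if they reach $(z,z)$.

Because $z<a(z)$, the lower of these two beliefs cannot fall below $z$ before that time, and any earlier stop is an adoption. At the interruption all three beliefs equal $z$, and $F=z+B(z;\widetilde X(z))$. Lemma 2 with $j=2$, $\theta=1$ and $v_1=\underline x$ attains this amount, ending with adoption or with the outside option $x_0$.

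*Step 4: Learning the third alternative earns more.* Take $z<z^*$ close to $z^*$. Then $(a(z),b(z))$ lies on $\mathcal C_2$ near the tip. The intersection is transversal, since $R<1$ and $\eta'>0$. So $a$ and $b$ are smooth in $z$.

Differentiate the formula for $S$ on $\Omega_2$ twice in $z$ at fixed $(u,v)$, and evaluate the result at the corner $(u,v)=(b,a)$. This gives

$$
S_{zz}=\varphi''(b)\,b'^2+\varphi''(a)\,a'^2-2m(a,b)\,a'b' .
$$

Let $\ell,L,\mu,\delta,R$ now refer to the point $(a(z),b(z))$, and let a dot denote differentiation with respect to the log-odds of $z$. Since $\dot\delta=\eta'\dot\mu$,

$$
\frac{S_{zz}}{\varphi''(z)}=\dot L^2+\dot\ell^2-2R\dot L\dot\ell=2\big[(1-R)+(1+R)\eta'^2\big]\dot\mu^2 .
$$

Differentiating $b=X(a,z)$ gives

$$
J:=\frac{z(1-z)}{b(1-b)}X_z(a,z)=\dot L-R\dot\ell=\big[(1-R)+(1+R)\eta'\big]\dot\mu .
$$

By (x), and because $R=1$ at the tip, $J\to J^*$ as $z\uparrow z^*$. Expanding (iv) as $\mu\uparrow0$ yields

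$$
1-R\sim\frac{2\mu^2}{3(1+\kappa)},\qquad \eta'\sim\frac{|\mu|\sqrt{\kappa^2-1}}{3\kappa(1+\kappa)} .
$$

Combining the last three displays, we find

$$
\lim_{z\uparrow z^*}\frac{S_{zz}}{\varphi''(z)}=(J^*)^2\Big(1+\frac{3\kappa^2}{\kappa-1}\Big)>17\,(0.248)^2>1 .
$$

Fix $z\in(\underline x,z^*)$ for which this ratio exceeds one. By continuity, $F_{zz}>\varphi''(z)$ at some $(u,v)$ in the interior of $\Omega_2$ near its corner. At that point $u>v>a(z)>z$, and $F-\varphi(z)$ is locally strictly convex in $z$.

Let the DM learn the third alternative until its belief leaves a small interval around $z$, and then proceed as in Step 3. She earns strictly more than $F(u,v,z)$. Together with Step 2, this proves part (a).

*Step 5: No outside option.* Keep these three beliefs, and keep the symbol $x_0$ for the number chosen in Step 1. Remove the outside option, and add $n-3$ alternatives with belief $\underline x-\varepsilon$. By Step 2, top-two strategies still earn at most the same number $F(u,v,z)$.

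Use the strategy of Step 4, with one change. Where it would take the outside option, learn the added alternatives in turn. Adopt one if it reaches $\overline x$, and move to the next if it reaches $\underline x-2\varepsilon$. If all fail, adopt any alternative.

Each trial succeeds with probability $\alpha=\varepsilon/(\overline x-\underline x+2\varepsilon)$. The function $f_0(x)=x_0+B(x;\underline x)$ differs from $\varphi$ by an affine function, and $f_0(\overline x)=\overline x$ by (5). The expected reward of one trial, net of its cost, is therefore

$$
f_0(\underline x-\varepsilon)-(1-\alpha)f_0(\underline x-2\varepsilon)=\alpha x_0+O(\varepsilon^2).
$$

The sequence of trials earns at least $\big(1-(1-\alpha)^{n-3}\big)\big(x_0+O(\varepsilon)\big)$. For small $\varepsilon$ and all sufficiently large $n$, this is close enough to $x_0$ to preserve the strict gain in Step 4. This proves part (b). ∎
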